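# A Short Proof of the Identification Capacity Bound for the Diffusion Channel with Poisson Reception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Miszewski, Deppe and Pierobon studied deterministic identification over a one-dimensional diffusion channel with Poisson reception, real inputs under a fixed peak constraint, and no inter-symbol interference. They showed that the capacity in the $n\log n$ scale is at least $1/4$. We give a short, self-contained proof. The messages are separated integer points of equal norm, found by the pigeonhole principle, and the receiver compares one inner product with a threshold. One application of Chebyshev's inequality bounds both error probabilities, using only the mean and variance of a Poisson variable. Applying the same test digit by digit gives the exact capacity $1/2$ of this model. That value also follows from recent work on the Poisson channel, so our contribution is the proof.

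## 1 Introduction

In molecular communication (MC), a sender releases molecules and a receiver counts those that arrive. Often the receiver needs only to know whether one particular event has occurred, such as the command to release a drug. This is the identification problem of Ahlswede and Dueck [1]. When the encoder uses no randomness, one speaks of deterministic identification (DI). For many channels with continuous input, DI codes of length $n$ have about $2^{Rn\log n}$ messages.

Three approaches give $R\ge 1/4$ for the discrete-time Poisson channel (DTPC) with a peak constraint.

- **Distance decoding.** Salariseddigh et al. [2] pack balls in the input cube and use a quadratic test. Zhao et al. [3] carried this argument over to the diffusion-based DTPC considered here. Their analysis uses fourth moments, and it splits the Type II error into a cross term and a quadratic term.
- **Typical sets.** Colomer et al. [4] use entropy-typical sets together with a hypothesis testing lemma. They also obtain the upper bound $1/2$.
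- **Projection decoding.** For Gaussian channels, Boche et al. [5] place codewords on nested spheres and separate them by hyperplanes. Colomer et al. refined this method to reach $1/2$, first for Gaussian channels [6] and then for Bernoulli and Poisson channels [7]. The proof in [7] uses bounds for spherical codes and exponential tail estimates. It also needs a random rotation followed by expurgation to fit the spheres into the input cube.

Among related constructions, Vorobyev et al. [8] reach $1/4$ for Gaussian and fading channels with concatenated Reed–Solomon codes on a grid. Huffmann and Boche [9] reach $1/2$ for additive Gaussian channels using lattice theory; we have not compared the details of their construction with ours.

Our proof is closest to the third approach. The hyperplane test and its use at several scales come from [5–7]. The simplification is to find the sphere by the pigeonhole principle, as Behrend [10] did in constructing sets without arithmetic progressions. The squared norm takes only polynomially many values on our grid, so any set of grid points has a large subset on one sphere. This subset already lies in the input cube, and no geometry of the sphere is needed.

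*Outline:* Section 2 gives the model and the statements. Section 3 contains the whole proof of the bound $1/4$. Section 4, which is not needed for that bound, extends the argument to $1/2$. Section 5 compares the proof with the earlier ones.

## 2 System Model and Main Result

We use the diffusion-based DTPC $\mathcal P$ of [3]. The peak value $A$, the diffusion coefficient $D$ and the receiver distance $L_R$ are fixed positive numbers. At time $t\in[n]=\{1,\dots,n\}$, the sender chooses a real input $x_t\in[0,A]$. Given the inputs, the outputs are independent, with

$$
Y_t\sim\operatorname{Poisson}(\tilde\lambda_t x_t),\qquad \tilde\lambda_t=\operatorname{erfc}\!\left(\frac{L_R}{\sqrt{4Dt}}\right).
$$

We write $W^n_{\mathcal P}(\cdot\,|\,x)$ for the law of $Y=(Y_1,\dots,Y_n)$.

Since erfc is positive and decreasing, we have $0<\tilde\lambda_1\le\tilde\lambda_t\le 1$. Put $\alpha=A\tilde\lambda_1$. The sender can then produce any mean vector $\mu\in[0,\alpha]^n$ by the usual inversion of the gain:

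$$
x_t=\mu_t/\tilde\lambda_t\in[0,A]. \tag{1}
$$

**Definition 1 (DI code).** Let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. An $(n,N,\lambda_1,\lambda_2)$ DI code for $\mathcal P$ consists of inputs $x^i\in[0,A]^n$ and decoding regions $\mathcal D_i\subseteq\mathbb N_0^n$, for $i\in[N]$, whose Type I and Type II errors satisfy

$$
W^n_{\mathcal P}(\mathcal D_i^c\,|\,x^i)\le\lambda_1\quad\text{for all } i,
\qquad
W^n_{\mathcal P}(\mathcal D_j\,|\,x^i)\le\lambda_2\quad\text{for all } i\ne j.
$$

Let $N(n,\lambda_1,\lambda_2)$ be the largest size of such a code. The DI capacity is

$$
C^d_{ID}(\mathcal P)=\inf_{\lambda_1,\lambda_2}\ \liminf_{n\to\infty}\frac{\log N(n,\lambda_1,\lambda_2)}{n\log n}.
$$

As in the code definition and the proof of [3], all input levels in $[0,A]$ are allowed. On-off keying, which [3] also discusses, would permit at most $2^n$ messages.

The first result is the main theorem of [3].

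**Theorem 1.** *For all $A,D,L_R>0$, the diffusion-based DTPC with inputs in $[0,A]$ satisfies*

$$
C^d_{ID}(\mathcal P)\ge\frac14 .
$$

The same method gives the sharp constant.

**Theorem 2.** *Under the same assumptions, $C^d_{ID}(\mathcal P)=\frac12$.*

Theorem 2 can also be deduced from the results for the ordinary DTPC in [4, 7] by rescaling the inputs. The proofs below use no result from the cited papers.

## 3 Proof of Theorem 1

**Codebook.** Let $q$ be a positive integer. As in Gilbert's argument [11], take an inclusion-maximal set $\mathcal C\subseteq\{0,\dots,q-1\}^n$ whose points have pairwise Euclidean distances greater than $\sqrt n$. By maximality, the closed balls of radius $\sqrt n$ around its points cover all $q^n$ grid points. The number of integer points in one such ball is at most

$$
\sum_{z\in\mathbb Z^n}2^{\,n-\|z\|^2}=2^n\Big(\sum_{m\in\mathbb Z}2^{-m^2}\Big)^n\le 2^n\,3^n .
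$$

Hence $|\mathcal C|\ge(q/6)^n$. Every squared norm in $\mathcal C$ is an integer in $[0,nq^2)$. By the pigeonhole principle, there is a set $\mathcal U\subseteq\mathcal C$ of points of equal norm with

$$
|\mathcal U|\ge\frac{(q/6)^n}{nq^2}. \tag{2}
$$

**Encoding and decoding.** The messages are the points of $\mathcal U$. Put $s=\alpha/q$. To send $v$, use (1) to give $Y$ the mean vector $sv$. The receiver who tests $u$ accepts exactly when

$$
T:=\langle u,\,su-Y\rangle\le \frac{sn}{4}.
$$

**Error analysis.** Suppose that $v$ is sent and $u$ is tested. We have $\|u\|=\|v\|$, and the $Y_t$ are independent with mean and variance $sv_t\le\alpha$. Therefore

$$
\mathbb E\,T=s\langle u,u-v\rangle=\frac s2\|u-v\|^2,
\qquad
\operatorname{Var}T=\sum_{t=1}^n u_t^2\,sv_t\le\alpha nq^2 .
$$

The mean is $0$ if $u=v$ and exceeds $sn/2$ otherwise. An error of either type thus requires $|T-\mathbb E\,T|>sn/4$. By Chebyshev's inequality, its probability is at most

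$$
\frac{\alpha nq^2}{(sn/4)^2}=\frac{16q^4}{\alpha n}. \tag{3}
$$

**Rate.** Let $\varepsilon=\min(\lambda_1,\lambda_2)$. For large $n$, choose $q=\lfloor(\varepsilon\alpha n/16)^{1/4}\rfloor$. By (3), both error probabilities are at most $\varepsilon$. By (2),

$$
\log|\mathcal U|\ge\tfrac14\,n\log n-O(n).
$$

This proves Theorem 1. ∎

## 4 Proof of Theorem 2

### 4.1 Achievability

We use the points of $\mathcal C$ as digits and run one test for each digit. The digits take the place of the nested spheres of [5–7].

**Codebook.** Fix an integer $K\ge1$, let $\mathcal C$ be as in Section 3, and put $B=2q$. For $c_1,\dots,c_K\in\mathcal C$, define

$$
u^{(k)}=\sum_{j=1}^{k}B^{j-1}c_j\quad(0\le k\le K),\qquad u=u^{(K)}.
$$

Expansions in base $B$ are unique, so this gives $|\mathcal C|^K$ distinct points $u$. The entries of $u^{(k)}$ lie in $[0,B^k/2]$, because $(q-1)/(B-1)\le 1/2$.

Each $\|u^{(k)}\|^2$ is an integer in $[0,nB^{2K})$. By the pigeonhole principle, there is a set $\mathcal U$ of these points on which each of $\|u^{(1)}\|,\dots,\|u^{(K)}\|$ is constant, with

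$$
|\mathcal U|\ge\frac{(q/6)^{nK}}{(nB^{2K})^K}. \tag{4}
$$

Let $u\ne v$ in $\mathcal U$ have digits $c_j$ and $c_j'$, and let $k$ be the largest index with $c_k\ne c_k'$. Then

$$
u-v=u^{(k)}-v^{(k)}=B^{k-1}(c_k-c_k')+\big(u^{(k-1)}-v^{(k-1)}\big).
$$

The first term on the right has norm greater than $B^{k-1}\sqrt n$, and the second has norm at most $B^{k-1}\sqrt n/2$. So $\|u-v\|>B^{k-1}\sqrt n/2$. Since $\|u^{(k)}\|=\|v^{(k)}\|$, it follows that

$$
\langle u^{(k)},u-v\rangle=\tfrac12\|u-v\|^2>\frac{nB^{2k-2}}{8}. \tag{5}
$$

**Encoding and decoding.** Put $s=\alpha/B^K$, and again send $v$ by giving $Y$ the mean vector $sv\in[0,\alpha]^n$. The receiver who tests $u$ accepts exactly when

$$
T_k:=\langle u^{(k)},\,su-Y\rangle\le\theta_k:=\frac{snB^{2k-2}}{16}\qquad\text{for all }k\in[K].
$$

**Error analysis.** If $u=v$, every $T_k$ has mean $0$. If $u\neq v$, then (5) gives $\mathbb E\,T_k>2\theta_k$ for some $k$. An error of either type thus requires $|T_k-\mathbb E\,T_k|>\theta_k$ for some $k$. Since $\operatorname{Var}T_k\le\alpha nB^{2k}/4$, Chebyshev's inequality bounds its probability by

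$$
\sum_{k=1}^K\frac{\alpha nB^{2k}}{4\theta_k^2}
=\sum_{k=1}^K\frac{64B^{2K+4-2k}}{\alpha n}
\le\frac{64KB^{2K+2}}{\alpha n}.
$$

**Rate.** Let $\varepsilon=\min(\lambda_1,\lambda_2)$. For large $n$, choose

$$
q=\Big\lfloor\frac12\Big(\frac{\varepsilon\alpha n}{64K}\Big)^{1/(2K+2)}\Big\rfloor .
$$

Both error probabilities are then at most $\varepsilon$. For fixed $K$, (4) gives

$$
\log|\mathcal U|\ge\frac{K}{2K+2}\,n\log n-O(n).
$$

Since $K$ is arbitrary, $C^d_{ID}(\mathcal P)\ge1/2$.

### 4.2 Converse

For completeness we include the standard packing argument in square-root coordinates; compare [4]. Take any $(n,N,\lambda_1,\lambda_2)$ DI code and put $\eta=1-\lambda_1-\lambda_2>0$.

Let $P$ and $Q$ be the output laws of two messages $i\ne j$. Let $\mu,\nu\in[0,A]^n$ be their mean vectors, and put $d=\|\sqrt\mu-\sqrt\nu\|$, with square roots taken coordinatewise. Summing the exponential series in each coordinate gives $\sum_y\sqrt{P(y)Q(y)}=e^{-d^2/2}$. By the Cauchy–Schwarz inequality,

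$$
\eta\le P(\mathcal D_i)-Q(\mathcal D_i)
\le\tfrac12\|P-Q\|_1
\le\|\sqrt P-\sqrt Q\|_2
=\sqrt{2-2e^{-d^2/2}}\le d .
$$

Divide $[0,\sqrt A]^n$ into $m^n$ equal cubes, where $m=\lfloor\sqrt{An}/\eta\rfloor+1$. Each cube has diameter less than $\eta$, so it contains the vector $\sqrt\mu$ of at most one message. Hence

$$
\log N\le n\log m=\tfrac12\,n\log n+O(n).
$$

This proves Theorem 2. ∎

## 5 Discussion and Conclusion

The proof of Theorem 1 rests on one trade. Restricting the code to points of equal norm costs a factor $nq^2$, which is negligible in the $n\log n$ scale. In return, the squared distance between the tested and the sent message becomes, up to scale, the mean of an affine function of the output.

Compared with the distance decoding in [3], this removes the fourth moments, the cross term and the separate analysis of the two error types. The ball volume and Stirling's formula give way to a one-line count, and the rate $1/4$ is reached without an auxiliary exponent tending to zero. Compared with [4], no typicality or hypothesis testing lemma is needed. Compared with [7], there are no spherical code bounds, orthogonal subspaces, exponential tail estimates or random rotations, even for the rate $1/2$.

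The diffusion law enters only through $\inf_t\tilde\lambda_t>0$ and $\tilde\lambda_t\le1$. With $\alpha=A\inf_t\tilde\lambda_t$, both theorems therefore hold for any known gain sequence with these properties. This includes any fixed slot length and the constant absorbing probability used in the simulations of [3]. We have not optimized the constants, and the codebook is not constructed efficiently. Efficient constructions and inter-symbol interference are natural next questions for this method.
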